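# SUCCESSIVE MINIMIZATION WITH SAMPLED CONSTRAINTS: THE PRICE OF BOUNDED STORAGE

Claude

*Autonomous unpublished manuscript*

**Abstract** — *We consider a feasible convex program in $d$ variables over a compact set, whose constraints are obtained by independent random draws. The program is either linear, with arbitrary degeneracy, or such that a random constraint is active at any given point with probability zero. We describe an exchange algorithm that holds $O(d^3)$ constraints and makes at most $4(d+1)N$ draws on average. Its result has exactly the law of the solution of the program with $N$ random constraints. In particular, $O(d^2/\varepsilon)$ draws give, with probability at least $1/2$, a point violating a set of constraints of measure at most $\varepsilon$. This order is optimal among algorithms that return the solution of constraints they hold, even if they may hold $c(d)/\varepsilon$ constraints, for a certain $c(d)>0$. With unrestricted storage, $O(d/\varepsilon)$ draws suffice.*

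The exchange method of Cheney and Goldstein [7] treats infinitely many constraints while holding only a few of them. Laurent and Carasso [12], developing an idea of Töpfer [17], freed it from the Haar condition and from any structure on the index set. Their device is a *string* of nested sub-problems, whose length is bounded by the dimension. They prove termination without a rate, and each of their iterations requires an almost most violated constraint.

On an arbitrary index set, finding such a constraint is itself a global optimization problem. The usual remedy is to draw constraints at random. In dimension $d$, the solution of $N$ random constraints violates a set of mean measure at most $d/(N+1)$ (Calafiore and Campi [4]; *see* also [5, 10]). But this "scenario" method stores all $N$ constraints, and so loses the main advantage of exchange.

We determine what it costs to recover this advantage. Under the assumptions of §1, we prove:

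* The scenario solution for $N$ draws can be simulated **exactly in law** while holding at most $32d(d+1)^2$ constraints, with at most $4(d+1)N$ draws on average (§6). Neither a Haar condition nor a Slater condition is used, and the bounds involve no condition number.
* To reach violation measure $\varepsilon$, every exchange algorithm needs order $d^2/\varepsilon$ draws on some linear program, unless it holds more than $\max\{(d^3\varepsilon)^{-1/2},\,e^{-d/14}/(16d\varepsilon)\}$ constraints (§7).

For small $\varepsilon$, bounded storage therefore costs a factor of order exactly $d$.

To our knowledge, no earlier method combines storage depending only on $d$ with a number of draws polynomial in $d$ and $1/\varepsilon$ alone. The method of Ameur, Fischer, Höffgen and Meyer auf der Heide [1] has bounded storage, but the dimension enters the exponent of its sample size. Boosting [15] and the streaming algorithms of [2, 6] use storage that grows with $1/\varepsilon$ or with the number of constraints. The incremental algorithms of [13, 16] reread their input, and their bounds are superpolynomial in $d$. Randomized ellipsoid methods [11] depend on the volume of the feasible set. For random exchange with a single basis, *see* [9] in the plane and [14] for lower bounds on the number of pivots.

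Our recursion follows Clarkson [8]: solve a subsample, keep the constraints that it violates, and repeat. We add three things. The pending sub-problems are arranged in a string, so that, as in [12], the dimension bounds their total storage. Forgotten constraints are replaced by fresh ones with the right conditional law. Finally, overflow is prevented by a rejection test that is independent of the problem being simulated, and hence introduces no bias.

## 1. PROBLEM AND ASSUMPTIONS

### 1.1. The minimization problem

Let $X\subset\mathbf R^d$ be compact and convex, and let $(T,\mu)$ be a probability space. Let $g(x,t)$ be real, convex and continuous in $x\in X$, and measurable in $t$. We suppose that the problem

$$\text{(P)}\qquad \alpha=\min\{x_1\mid x\in X,\ g(x,t)\le0\ \text{ for all } t\in T\}$$

is feasible.

For a finite $F\subset T$, let $x(F)$ be the lexicographically smallest point of $X$ satisfying the constraints of $F$. It depends measurably on the elements of $F$, and its first coordinate is at most $\alpha$. Put

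$$\rho(x)=\mu\{t\mid g(x,t)>0\}.$$

We call $x(F)$ an *$\varepsilon$-solution in measure* if $\rho(x(F))\le\varepsilon$.

An *exchange algorithm of capacity $M$* receives independent draws $t_1,t_2,\dots$ of law $\mu$. After the $\nu$-th draw it holds a set $A^\nu$ of draws, with

$$A^0=\emptyset,\qquad A^\nu\subset A^{\nu-1}\cup\{t_\nu\},\qquad |A^\nu|\le M .$$

When it stops, it returns $x(A)$ for some $A\subset A^\nu$. Its decisions may be random. They may also depend on $\mu$ and on the whole past. The lower bound allows this last freedom, but our algorithm does not use it.

### 1.2. Assumptions

We assume **one** of the following conditions:

**(L)** $X$ is a polytope and $g(x,t)$ is affine in $x$;

**(N)** $\mu\{t\mid g(x,t)=0\}=0$ for every $x\in X$.

We attach to each draw an independent label $\xi$, uniform on $[0,1]$, and keep the notation $(T,\mu)$ for the labelled space. Draws are then almost surely distinct.

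For any convex $g$ and any $\eta>0$, the function $g-\eta\xi$ satisfies (N). Our upper bounds therefore apply to every problem of §1.1 if violations of size at most $\eta$ are tolerated, and they do not depend on $\eta$.

### 1.3. Application to minimax and approximation problems

The problem of [12] is to minimize $\sup_{t\in S}(\langle w,b(t)\rangle-c(t))$ over an affine variety $W$, subject to $\langle w,b(t)\rangle\le c(t)$ for $t\in U$. It includes constrained best approximation in a normed space.

Take $x=(x_1,w)$, $T=S\cup U$, and for $X$ a polytope in $\mathbf R\times W$ containing an optimal pair. Let $g=\langle w,b(t)\rangle-c(t)-x_1$ on $S$ and $g=\langle w,b(t)\rangle-c(t)$ on $U$. Then (L) holds with $d=\dim W+1$, for any $\mu$ making the data measurable.

If $\rho(x)>\varepsilon$ whenever $\sup_t g(x,t)>\eta$, an $\varepsilon$-solution in measure gives an $\eta$-solution in the uniform sense of [12].

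## 2. SUPPORTS

**2.1. LEMMA:** *One can associate with every finite $F\subset T$ a subset $\sigma(F)\subset F$, and with every $B$ satisfying $\sigma(B)=B$ a measurable set $\Omega(B)\subset T\setminus B$, so that:*

(a) *for $B\subset F$, we have $\sigma(F)=B$ if and only if $\sigma(B)=B$ and $F\setminus B\subset\Omega(B)$;*

(b) *$x(\sigma(F))=x(F)$, and $g(x(B),t)\le0$ for $t\in\Omega(B)$;*

(c) *almost surely, $|\sigma(F)|\le d$ for every finite set $F$ of draws.*

We call $\sigma(F)$ the *support* of $F$. By (a), every set between $\sigma(F)$ and $F$ has the same support as $F$.

*Proof: Case* (N). Put

$$\sigma(F)=\{t\in F\mid g(x(F),t)=0\},\qquad \Omega(B)=\{t\mid g(x(B),t)<0\}.$$

Suppose that $x(\sigma(F))$ were lexicographically smaller than $x(F)$. Points of the segment joining them, close to $x(F)$, would then satisfy all of $F$ and be smaller than $x(F)$. This proves (b) and the direct implication in (a). Conversely, the conditions in (a) make $x(B)$ feasible for $F$, with active set $B$.

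For (c), the convex set of points of $X$ lexicographically smaller than $x(F)$ does not meet the intersection of the constraints of $F$. That intersection is non-empty, so Helly's theorem gives $F_0\subset F$ with $|F_0|\le d$ and $x(F_0)=x(F)$. By (N) and independence, almost surely no draw outside a finite set $F_0$ of draws is active at $x(F_0)$. This holds simultaneously for the countably many choices of $F_0$. Hence $\sigma(F)\subset F_0$.

*Case* (L). Apply the first case to $g-\eta\xi$, obtaining $x_\eta,\sigma_\eta,\Omega_\eta$. For fixed $F$, the vertex $x_\eta(F)$ is one of finitely many affine functions of $\eta$. The feasibility and the lexicographic order of these candidates are constant for small $\eta>0$. So $x_\eta(F)$ is affine for small $\eta>0$, with a constant set of active inequalities, including those of $X$.

The cone of directions allowed by these inequalities contains no lexicographically negative vector, and they remain active at $\eta=0$. Therefore $x_\eta(F)\to x(F)$.

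It follows also that $\sigma_\eta(F)$, and the truth of $t\in\Omega_\eta(B)$ for each fixed $t$, are constant for small $\eta>0$. Define $\sigma$ and $\Omega$ by these eventual values. Properties (a), (b) and (c) pass to the limit along $\eta=1/j$. ∎

Random perturbation is used against degeneracy in a similar way in [5].

Below, the fixed sets $G$ consist of earlier draws, and new points have a law absolutely continuous with respect to $\mu$. Thus (c) applies to all sets considered, outside a null set that we disregard.

## 3. TWO SAMPLING RESULTS

This section concerns an ideal experiment in which all the constraints are stored.

Fix a finite set $G$, a set $\Omega\subset T$ with $\mu(\Omega)>0$, and integers $N\ge r\ge d$. Let $\pi=\mu(\cdot\mid\Omega)$. Let $H=\{h_1,\dots,h_N\}$ consist of independent points of law $\pi$, and let $R=\{h_1,\dots,h_r\}$. Put

$$B=\sigma(G\cup R),\qquad C=(H\setminus R)\setminus\Omega(B),\qquad H'=H\cap\Omega(B),$$

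$$s=|B\setminus G|,\qquad v=|C|,\qquad N'=N-s-v .$$

By 2.1(a), $H$ is the disjoint union of $B\setminus G$, $C$ and $H'$. In particular $|H'|=N'$.

### 3.1. The constraints that may be forgotten

**LEMMA:** (a) *Conditionally on $(B,C)$, the set $H'$ is distributed as $N'$ independent points of law $\mu(\cdot\mid\Omega\cap\Omega(B))$.*

(b) *With the convention $0/0=0$, we have $\mathbf E\,[N'/\pi(\Omega(B))]\le N$.*

*Proof:* (a) Fix $I\subset\{1,\dots,r\}$, $J\subset\{r+1,\dots,N\}$ and the corresponding points $h_I,h_J$. Let $\tilde B=\sigma(G\cup h_I)$. By 2.1(a), the event $\{B\setminus G=h_I,\ C=h_J\}$ is equivalent to

$$h_I\subset\tilde B,\qquad h_J\cap\Omega(\tilde B)=\emptyset,\qquad h_i\in\Omega(\tilde B)\ \text{ for all } i\notin I\cup J,$$

and it implies $B=\tilde B$. The first two conditions concern only the fixed points. The last one restricts each remaining point separately to $\Omega(B)$.

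(b) Let $B^{(i)}=\sigma(G\cup(R\setminus\{h_i\}))$, which is independent of $h_i$. If $h_i\in\Omega(B)$, then $h_i\notin B$ and $B^{(i)}=B$. Hence

$$\frac{N'}{\pi(\Omega(B))}\le\sum_{i=1}^N\frac{\mathbf 1\{h_i\in\Omega(B^{(i)})\}}{\pi(\Omega(B^{(i)}))},$$

and each term on the right has expectation at most $1$. ∎

### 3.2. A test without bias

An algorithm of bounded capacity must reject the outcomes in which $v$ is too large. But the conditional law of $v$ given $H$ depends on $H$, so a plain rejection would change the law of the simulated problem. We correct this by adding a random quantity to $v$.

Given the outcome of the experiment, arrange $r-s$ white balls and $N-r-v$ black balls in uniformly random order. Let $u$ be the number of black balls preceding the $(d-s)$-th white ball, with $u=0$ if $s=d$. Put

$$Z=d+v+u.\tag{1}$$

**THEOREM:** *The variable $Z$ is independent of the unordered set $H$. It is distributed as the position of the $d$-th white ball in a random arrangement of $r$ white and $N-r$ black balls.*

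*Proof:* Condition on $H$, so that $R$ is a uniform $r$-subset of $H$. Let $\mathscr B=\{\sigma(G\cup R')\mid R'\subset H\}$. For $D\in\mathscr B$, put

$$s_D=|D\setminus G|,\qquad v_D=|H\setminus(D\cup\Omega(D))|.$$

By 2.1(a), $\sigma(G\cup R')=D$ exactly when $R'$ contains the former $s_D$ points and avoids the latter $v_D$ points. Forming $R'$ by omitting each point of $H$ independently with probability $z$, we obtain

$$\sum_{D\in\mathscr B}(1-z)^{s_D}z^{v_D}=1.\tag{2}$$

Let $c_e(j)$ be the coefficient of $z^j$ in $(1-z)^{-e}$, with $c_e(j)=0$ for $j<0$. Dividing (2) by $(1-z)^d$ gives

$$\sum_{D\in\mathscr B}c_{d-s_D}(j-v_D)=c_d(j).\tag{3}$$

Now let $0\le j\le N-r$. If $v_D\le j$, counting subsets and then arrangements gives

$$\mathbf P(B=D\mid H)=\frac{\binom{N-s_D-v_D}{r-s_D}}{\binom Nr},$$

$$\mathbf P(v+u=j\mid H,\ B=D)=\frac{c_{d-s_D}(j-v_D)\binom{N-d-j}{r-d}}{\binom{N-s_D-v_D}{r-s_D}} .$$

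Multiply, sum over $D$ and use (3):

$$\mathbf P(Z=d+j\mid H)=c_d(j)\binom{N-d-j}{r-d}\Big/\binom Nr .$$

This does not depend on $H$, and it is the announced law. ∎

Counting identities such as (2) are known (*see* [3, 10]). Completing a support to full size is also a device in the proofs of tail bounds in [5, 10]. Here the completion is a step of the algorithm.

### 3.3. Choice of the constants

Put

$$K=4(d+1),\qquad L=8Kd,\qquad p=1-\frac1{2(d+1)} .$$

**LEMMA:** *If $N\ge Kd$ and $r=\lfloor N/K\rfloor$, then $\mathbf P(Z\le L)\ge p$.*

*Proof:* Since $Z\le N$, we may suppose $N>L$. By 3.2, $\mathbf P(Z>L)$ is the probability that the first $L$ balls include at most $d-1$ white ones. The number of white balls among them is hypergeometric, with mean $\lambda=Lr/N\ge L/(2K)=4d$ and variance at most $\lambda$. Chebyshev's inequality gives

$$\mathbf P(Z>L)\le\frac{\lambda}{(\lambda-d+1)^2}\le\frac{4d}{(3d+1)^2}\le\frac1{2(d+1)}.\qquad∎$$

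## 4. STRINGS

### 4.1. Definition

Let $\mathscr C=((B_1,C_1),\dots,(B_m,C_m))$ be a sequence of pairs of finite sets with $\sigma(B_i)=B_i$. Put

$$G=\bigcup_i(B_i\cup C_i),\qquad \Omega=\bigcap_i\Omega(B_i).$$

We call $\mathscr C$ a *string* if:

1° the $C_i$ are non-empty and pairwise disjoint, and $C_i$ does not meet $B_i\cup\Omega(B_i)$;

2° $G\setminus(B_i\cup C_i)\subset\Omega(B_i)$ for every $i$.

For the empty string, $G=\emptyset$ and $\Omega=T$.

### 4.2. Length of a string

**LEMMA:** *A string made of draws has length $m\le d$.*

*Proof:* Let $B^*=\sigma(G)$, and suppose that $B^*$ does not meet $C_i$. Then $G\setminus C_i$ lies between $B^*$ and $G$, so its support is $B^*$. By 2° and 2.1(a), its support is also $B_i$. Thus $B^*=B_i$, and $C_i\subset G\setminus B^*\subset\Omega(B_i)$, which contradicts 1°.

So $B^*$ meets each of the disjoint sets $C_i$, and $m\le|B^*|\le d$. ∎

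### 4.3. Extension of a string

Suppose that $\sigma(B)=B$, $B\setminus G\subset\Omega$ and $G\setminus B\subset\Omega(B)$. Let $C\subset\Omega$ be finite, non-empty and disjoint from $B\cup\Omega(B)$. Then appending $(B,C)$ to $\mathscr C$ gives a string.

Indeed, all the new points lie in every $\Omega(B_i)$. This preserves 2° for the old pairs and shows that $C$ is disjoint from the $C_i$. For the new pair, 2° follows from $G\setminus B\subset\Omega(B)$.

The pair $(B,C)$ of §3 satisfies these conditions whenever $v>0$.

## 5. ALGORITHM

### 5.1. Description of the algorithm

The procedure $\mathrm{MIN}(\mathscr C,N)$ receives a string, with associated sets $G$ and $\Omega$, and an integer $N\ge0$. It returns a support. To *draw from $\Omega$* means to draw from $\mu$ until a point of $\Omega$ appears, discarding the others.

**Step 0.** If $N<Kd$, draw a set $H$ of $N$ points from $\Omega$ and return $\sigma(G\cup H)$.

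**Step 1.** Put $r=\lfloor N/K\rfloor$, $B=\mathrm{MIN}(\mathscr C,r)$ and $s=|B\setminus G|$.

**Step 2.** Draw $N-r$ points from $\Omega$, one at a time. Let $C$ be the set of those outside $\Omega(B)$, and $v$ their number. Store only the first $L-d$ points of $C$.

**Step 3.** Generate $Z$ by (1). If $Z>L$, forget $B\setminus G$ and $C$, and go back to Step 1.

**Step 4.** If $v=0$, return $B$. Otherwise append $(B,C)$ to $\mathscr C$, obtaining $\mathscr C'$, and return $\mathrm{MIN}(\mathscr C',N-s-v)$.

When a call returns, it forgets every point outside its own set $G$ and its result. The algorithm computes $B=\mathrm{MIN}(\emptyset,N)$ and returns $x(B)$.

One execution of Steps 1–3 is a *trial*. It is *accepted* if $Z\le L$. In that case $v\le L-d$, so all of $C$ has been stored.

### 5.2. Properties of the algorithm

The proof of 6.1 shows that all the sequences $\mathscr C$ encountered are strings. This has two consequences.

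(a) *At most $(d+1)L=32d(d+1)^2$ constraints are held.* The strings of the pending calls are initial parts of the current string. The latter has at most $d$ pairs, each of at most $L$ points. A call waiting in Step 1 or Step 4 holds nothing outside the current string. The running call holds at most $L$ further points.

(b) *The remaining storage consists of $O(d)$ vectors of $\mathbf R^d$ and $O(d)$ counters.* Membership in $\Omega(B_i)$ is tested using $x(B_i)$ and, in case (L), its derivative with respect to $\eta$. Each draw requires at most $d+1$ such tests. The pending calls sharing one string have sizes $N_0,\lfloor N_0/K\rfloor,\dots,\lfloor N_0/K^j\rfloor$, so the two integers $N_0,j\le N$ describe them.

## 6. CONVERGENCE OF THE ALGORITHM

**6.1. THEOREM:** *Assume* (L) *or* (N), *and let $N\ge1$. The algorithm of §5 is an exchange algorithm of capacity $32d(d+1)^2$. It stops almost surely, and its expected number of draws is at most $4(d+1)N$. Its result has the same law as $x(\{t_1,\dots,t_N\})$.*

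*Proof:* Define $\tau_{d+1}=0$ and $\tau_m=(2+\tau_{m+1})/p$. Since $p^{d+1}\ge1/2$, we have

$$2\le\tau_m\le2(d+1)p^{-(d+1)}\le K\qquad(0\le m\le d).$$

We prove two assertions by induction on $N$, for all strings $\mathscr C$. Here $m$ is the length of $\mathscr C$, and $\mu(\Omega)>0$ unless $N=0$.

(i) $\mathrm{MIN}(\mathscr C,N)$ stops almost surely, encounters only strings, and has the law of $\sigma(G\cup H)$, where $H$ consists of $N$ independent points of law $\mu(\cdot\mid\Omega)$.

(ii) Its expected number of draws from $\mu$ is at most $\tau_mN/\mu(\Omega)$.

Both are clear if $N<Kd$. Let $N\ge Kd$, so that $d\le r<N$.

*First part: the law.* By induction, the set $B$ of Step 1 has the law of $\sigma(G\cup R)$. Step 2 uses fresh draws. Hence the triple $(B,C,Z)$ of a trial has the same law as in the ideal experiment of §3. The trials are independent and identically distributed, and each is accepted with probability at least $p$. The accepted triple thus has the ideal law conditioned on $Z\le L$.

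If $v=0$, then $\sigma(G\cup H)=B$ in the ideal experiment, and the algorithm returns $B$.

If $v>0$, then $\mathscr C'$ is a string by 4.3. Its associated sets are $G'=G\cup B\cup C$ and $\Omega'=\Omega\cap\Omega(B)$. We have $N'<N$, and almost surely $\mu(\Omega')>0$ unless $N'=0$. In the ideal experiment $G\cup H=G'\cup H'$, and $Z$ is conditionally independent of $H'$ given $(B,C)$. By 3.1(a) and induction, Step 4 produces the conditional law of $\sigma(G\cup H)$ given $(B,C,Z)$.

The result of the call therefore has the law of $\sigma(G\cup H)$ conditioned on $Z\le L$. By Theorem 3.2, this conditioning has no effect. This proves (i).

*Second part: the number of draws.* By induction, the expected cost of one trial is at most

$$\frac{\tau_mr+N-r}{\mu(\Omega)}\le\frac{2N}{\mu(\Omega)} .$$

Whether a trial takes place depends only on the preceding trials. So all the trials together cost at most $2N/(p\,\mu(\Omega))$ on average.

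If $m=d$, then $v=0$ by 4.2 and 4.3, and Step 4 costs nothing. Otherwise, by induction and 3.1(b), its expected cost is at most

$$\frac{\tau_{m+1}}{\mu(\Omega)}\ \mathbf E\Big[\frac{N'}{\pi(\Omega(B))}\ \Big|\ Z\le L\Big]\le\frac{\tau_{m+1}N}{p\,\mu(\Omega)} .$$

Adding the two bounds gives (ii).

Taking the empty string, and using 2.1(b) and 5.2(a), we obtain the theorem. ∎

**6.2. COROLLARY:** *Assume* (L) *or* (N). *Let $0<\varepsilon,\beta<1$ and $N=\lceil2(d+\ln(1/\beta))/\varepsilon\rceil$. With probability at least $1-\beta$, the algorithm returns an $\varepsilon$-solution in measure.*

*Proof:* We use the inequality of Campi and Garatti [5]: for $r\ge d$,

$$\mathbf P\big(\rho(x(\{t_1,\dots,t_r\}))>\varepsilon\big)\le\mathbf P(Y<d),\tag{4}$$

where $Y$ is binomial with parameters $r$ and $\varepsilon$.

In our setting, (4) follows from 3.2. Take $G=\emptyset$ and $\Omega=T$, fix $r$, and let $|H|\to\infty$. Then $v/|H|$ tends almost surely to $1-\mu(\Omega(B))\ge\rho(x(B))$. Moreover $v\le Z$, and $Z/|H|$ tends in law to the $d$-th smallest of $r$ independent uniform variables on $[0,1]$. This gives (4).

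Finally, $\mathbf P(Y<d)\le2^d\,\mathbf E\,2^{-Y}\le e^{d-\varepsilon r/2}$. Take $r=N$ and apply 6.1. ∎

### 6.3. Remarks

(a) Finite programs are solved only in Step 0, and each has $O(d^3)$ constraints besides $X$. If $N<K^{j+1}d$, their expected number is at most $(K/3)^j$. This follows by induction on $j$: Step 4 links at most $d+1$ calls, and each makes at most $1/p\le4/3$ trials on average. The expected number of programs is therefore at most $N^\gamma$, with $\gamma=1-\ln3/\ln K<1$.

(b) Let (P) be a linear program with $q$ constraints, and let $\mu$ be uniform. Taking $\varepsilon=1/(2q)$ and $\beta=1/2$, we obtain its exact solution with probability at least $1/2$. This takes $O(d^2q)$ draws on average, and the number of constraints held does not depend on $q$.

## 7. OPTIMALITY OF THE NUMBER OF DRAWS

Put

$$M^*(d,\varepsilon)=\max\Big\{(d^3\varepsilon)^{-1/2},\ \frac{e^{-d/14}}{16\,d\,\varepsilon}\Big\}.$$

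**7.1. THEOREM:** *Let $d\ge2$ and $1\le M\le M^*(d,\varepsilon)$. There is a problem satisfying* (L) *on which every exchange algorithm of capacity $M$ has probability at most $1/4$ of returning an $\varepsilon$-solution in measure within $d^2/(3600\,\varepsilon)$ draws.*

The problem is a succession of minimizations, in which the useful constraints of each stage depend on the results of the preceding stages. Such "pointer chasing" is familiar from lower bounds on the number of passes over a stream (compare [2, 6]).

*Proof:*

*First part: the problem.* The hypothesis implies $\varepsilon\le1/d$. Put

$$k=\lfloor d/2\rfloor,\qquad \delta=\frac{2\varepsilon}k,\qquad Q=\Big\lfloor\frac1{2k\varepsilon}\Big\rfloor\ge\frac1{2d\varepsilon},\qquad n=\frac{k}{200\,\delta}\ge\frac{d^2}{3600\,\varepsilon}.$$

The variables are $y_1,z_1,\dots,y_k,z_k$, in this order. If $d$ is odd, a last variable is fixed at $0$. Put $y_0=z_0=0$. The polytope $X$ is defined by

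$$y_1\le\dots\le y_k,\qquad (y_i,z_i)\in\operatorname{co}\{(j,j^2)\mid j=0,1,\dots,kQ\}.$$

For integers $1\le i\le k$, $0\le\kappa<kQ$ and $1\le a\le Q$, the constraint $(i,\kappa,a)$ is

$$y_i\ge y_{i-1}+a-Q\,(z_{i-1}-2\kappa y_{i-1}+\kappa^2).\tag{5}$$

We call $i$ its *stage*, $\kappa$ its *origin* and $\kappa+a$ its *end*. It has probability $\delta/Q$. These probabilities add up to $k^2Q\delta\le1$, and the remaining mass is given to the trivial constraint $-1\le0$.

For any set $A$ of constraints, $x(A)$ is given by

$$y_i=y_{i-1}+\max\big(\{0\}\cup\{a\mid(i,y_{i-1},a)\in A\}\big),\qquad z_i=y_i^2.\tag{6}$$

Indeed, at this point the parenthesis in (5) equals $(y_{i-1}-\kappa)^2$. If $\kappa\ne y_{i-1}$, it is at least $1$, and (5) follows from $y_i\ge y_{i-1}$. Since also $y_i\le iQ$, the point (6) is feasible. Each of its coordinates is as small as the preceding ones allow, so it equals $x(A)$. Taking $A=T$ shows that (P) is feasible.

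*Second part: chains.* A *chain* is a sequence of draws with strictly increasing stages, in which the first origin is $0$ and each later origin is the preceding end. It is *chronological* if its draws occur in this order in time.

If $y_i=y_{i-1}$ in (6), all the constraints $(i,y_{i-1},a)$ are violated, and their total mass is $\delta$. Hence $\rho(x(A))\le\varepsilon=k\delta/2$ requires $y_i>y_{i-1}$ for at least $k/2$ stages. The set $A$ then contains a chain of length $\ell=\lceil k/2\rceil$.

Fix $j$ increasing dates and $j$ increasing stages. Given the past, each of these draws has the required stage and origin with probability $\delta$. So the expected number of chronological chains of length $j$ up to date $n$ is at most

$$E_j=\binom kj\frac{(n\delta)^j}{j!}.$$

In particular,

$$E_\ell\le4^\ell\Big(\frac{e\,n\delta}{\ell}\Big)^\ell\le\Big(\frac{8e}{200}\Big)^\ell\le\frac18 .$$

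*Third part: chains that are not chronological.* Suppose that, at some date at most $n$, the algorithm holds a non-chronological chain with dates $\nu_1,\nu_2,\dots$. Let $j$ be the first index with $\nu_{j+1}<\nu_j$, and put $\nu=\nu_j$. A discarded draw is never recovered, so every member of the chain with date less than $\nu$ belongs to $A^{\nu-1}$. Consequently:

(α) $t_\nu$ completes a chronological chain of length $j$;

(β) the end of $t_\nu$ is the origin of an element of $A^{\nu-1}$;

(γ) the origin of $t_\nu$ is $0$ or the end of an element of $A^{\nu-1}$.

Given the past, and given the stage and origin of $t_\nu$, its end is uniform on $Q$ values. So (β) has conditional probability at most $M/Q$.

Using (α) and (β), the probability of the supposed event is at most

$$\frac MQ\sum_{j\ge1}E_j\le\frac MQ\sum_{j\ge 1}\frac{(kn\delta)^j}{(j!)^2}\le\frac MQ\,e^{2\sqrt{kn\delta}}\le2d\varepsilon M\,e^{d/14}.$$

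Using (β) and (γ) instead, it is at most

$$n\cdot k(M+1)\delta\cdot\frac MQ\le\frac{k^2M^2}{100\,Q}\le\frac{d^3\varepsilon M^2}{200}.$$

Since $M\le M^*(d,\varepsilon)$, one of these two bounds is at most $1/8$. Together with the second part, this bounds the probability of success by $1/4$. ∎

**7.2. Remark:** The result does not depend on how ties are broken. There are finitely many sets $A$. For small $\theta>0$, each $x(A)$ is therefore the unique minimizer of $\sum_j\theta^jx_j$ under the constraints of $A$. This linear form can be taken as the objective.

**7.3. COROLLARY:** *Let $d\ge2$ and $0<\varepsilon<1$. Consider the exchange algorithms of capacity $M$ that return an $\varepsilon$-solution in measure with probability at least $1/2$ on every problem in dimension $d$ satisfying* (L). *Let $n(d,\varepsilon,M)$ be the infimum of their worst-case expected numbers of draws. If*

$$32d(d+1)^2\le M\le M^*(d,\varepsilon),$$

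*then*

$$\frac{d^2}{14400\,\varepsilon}\le n(d,\varepsilon,M)\le\frac{20\,d^2}{\varepsilon}.$$

*If $M\ge4d/\varepsilon$, then $n(d,\varepsilon,M)\le4d/\varepsilon$.*

*Proof:* On the problem of 7.1, such an algorithm makes more than $d^2/(3600\varepsilon)$ draws with probability at least $1/4$. This gives the lower bound.

For $\beta=1/2$, the number $N$ of 6.2 is at most $3.2\,d/\varepsilon$, so $4(d+1)N\le20d^2/\varepsilon$. The upper bound follows from 6.1. For the last assertion, hold all $N$ draws and use (4). ∎

The first range of $M$ is non-empty once $\varepsilon\le c\,d^{-9}$, for an absolute constant $c>0$.

Two questions are not settled here. We do not know the least capacity that allows $O(d^2/\varepsilon)$ draws. Also, Theorem 7.1 concerns exchange algorithms only: it does not cover methods whose result is not the solution of constraints that they hold.
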